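# Estimating Walk-Based Similarities in Fully Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A walk-based similarity, such as Katz similarity, scores a pair of vertices by the total weight of the walks joining them. Murai and Yoshida showed that every such similarity can be estimated by random walks once a centrality value has been computed for each vertex. Their index is static, and one edge update can change all of these values.

In this paper, we give an index that supports edge insertions, edge deletions, and similarity queries in *polylogarithmic worst-case time*. It applies to weighted directed graphs of arbitrary degree. The time depends polynomially on the norm of the similarity matrix and on the inverse of the additive error, and both dependences are necessary under the OMv conjecture. As an application, we maintain a $(1+\epsilon)$-approximation to the spectral radius of a fully dynamic undirected graph in polylogarithmic amortized time. The same structure answers Katz queries whose attenuation factor is chosen at query time.

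**CCS Concepts:** Theory of computation → Dynamic graph algorithms.

**Keywords:** Walk-based similarity, Katz similarity, dynamic graph, spectral radius

## 1 INTRODUCTION

Vertex similarities are used for recommendation and link prediction, where the network changes continually. An index for them should therefore be cheap to update as well as to query.

For personalized PageRank (PPR), this is easy. The similarity is the law of a short random walk with local transition probabilities, so we can simulate the walk on the current graph. Other walk-based similarities, including Katz similarity [15], have no such description. The *random-walk reduction* of Murai and Yoshida [18] supplies one by solving a linear system on the whole graph. This raises the question of whether general walk-based similarities are as tractable as PPR only while the graph stays fixed.

In this paper, we show that they remain tractable under arbitrary insertions and deletions. If the similarity matrix has spectral norm at most $\kappa$, we estimate any entry within additive error $\eta$ in time $(\kappa\log N/\eta)^{O(1)}$ per operation, where $N$ bounds the input size. To our knowledge, all previous bounds were polynomial in the size of the graph, even for undirected Katz similarity with constant $\kappa$ and $\eta$.

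Katz similarity is defined only when its attenuation factor is below the reciprocal of the spectral radius, and this threshold moves with the graph. Our index can track it. This gives what appears to be the first fully dynamic $(1+\epsilon)$-approximation of the largest adjacency eigenvalue with polylogarithmic update time.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 states our results and outlines the method. Section 5 reduces the problem to layered networks. Sections 6 and 7 describe and analyze the index, and Section 8 treats the spectral radius.

## 2 RELATED WORK

In static graphs, Bonchi *et al.* [6] gave quadrature and push methods for Katz scores. Ahmadinejad *et al.* [2] compute Katz vectors and Perron eigenvalues in almost linear time.

Local solvers for diagonally dominant systems [3, 16] need no index and hence tolerate updates. However, Katz systems need not be diagonally dominant. For general graphs, Gilyén *et al.* [10] and Hamoudi *et al.* [12] proved superpolylogarithmic query lower bounds for related problems about the leading eigenvector.

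In dynamic graphs, van der Grinten *et al.* [11] update Katz rankings by a propagation that may visit the whole graph. Dynamic matrix inversion handles arbitrary matrices with $O(n^{1.407})$ arithmetic operations per update and query [7]. Durfee *et al.* [8] maintain effective resistances in polynomial sublinear time by sampling walks between terminals. Peng *et al.* [20] maintain random-walk quantities on expanders and on a restricted class of directed graphs.

Adil and Saranurak [1] maintain the top eigenvalue of a positive semidefinite matrix that decreases in the semidefinite order. Edge updates are not of this form. Sawlani and Wang [21] obtained polylogarithmic update time for the densest subgraph, a combinatorial analogue of the spectral radius.

We use several known ideas:

- shortcuts from contraction hierarchies [9];
- the rounding rule of Arora *et al.* [4];
- the martingale view of sampled elimination [17];
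- logarithmic rebuilding [5, 19];
- separate randomness for successive levels [14];
- postponed insertions [21].

Our algorithmic proofs are self-contained.

## 3 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\mathbf 1_Y$ for the indicator vector of a set $Y$. Inequalities between vectors or matrices are entrywise, and $\circ$ is the entrywise product. We often use the fact that $0\le B\le B'$ implies $\|B\|\le\|B'\|$. Real arithmetic, square roots, and biased coin tosses have unit cost.

### 3.1 Walk-based similarity

Let $G=(V,E)$ be a directed multigraph with positive edge weights $w$, and let $H(u,v)$ be the total weight of the edges from $u$ to $v$. The weight of a walk is the product of its edge weights. When $\rho(H)<1$, the total weight of the walks from $s$ to $t$ is
$$\sigma(s,t)=\sum_{\ell\ge0}H^\ell(s,t)=(I-H)^{-1}(s,t).$$
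We normalize the scalar coefficient used in [18] to one.

**Example 3.1 (Katz similarity).** Let $H=\beta A$, where $A$ is the adjacency matrix of an undirected graph. If $\beta\rho(A)\le1-\gamma$, then $\|(I-H)^{-1}\|\le1/\gamma$. The choice $\beta=1/(1.1\rho(A))$ from the experiments in [18] gives the bound 11.

**Definition 3.2 (Dynamic one-to-one similarity estimation).** We are given a graph with $n$ vertices and $m$ edges, and parameters $\kappa\ge1$, $\eta\in(0,1)$, and $N\ge\max\{n,m,4\}$. At most $N-m$ operations follow. Each is an edge insertion, an edge deletion, or a query $(s,t)$, whose answer must be within $\eta$ of $\sigma(s,t)$. We are promised that at all times
$$\rho(H)<1\quad\text{and}\quad\|(I-H)^{-1}\|\le\kappa.\tag{1}$$

Operations arrive online, but their sequence is *oblivious*, that is, independent of our random choices. A reinserted edge counts as a new edge. Taking $\eta=\epsilon\delta$ gives relative error $\epsilon$ for similarities of at least $\delta$, as in [18].

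## 4 PREVIOUS METHODS AND OVERVIEW OF OUR METHOD

### 4.1 Previous methods

*Iterative method.* We can answer a query by summing the first terms of the series for $\sigma$. Updates are free, but each term costs a pass over the graph.

*Random-walk reduction.* Let $c=(I-H)^{-1}\mathbf 1$. The walk of [18] moves from $u$ to $v$ with probability $H(u,v)c(v)/c(u)$ and stops with probability $1/c(u)$. Started at $s$, it stops at $t$ with probability $\sigma(s,t)/c(s)$.

### 4.2 Limitation of the reduction on dynamic graphs

Consider an undirected star with $k$ leaves and edge weights $1/(2\sqrt k)$. Repeatedly insert and delete a loop of weight $1/2$ at the center. Condition (1) holds with $\kappa=6$. Yet the centrality of every leaf alternates between $4/3+o(1)$ and $2+o(1)$. Thus even approximate centralities cannot be maintained explicitly in sublinear time.

### 4.3 Overview of our method

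Our main results are the following.

**Theorem 4.1.** *Dynamic one-to-one similarity estimation has a randomized index with worst-case update and query time $(\kappa\log N/\eta)^{O(1)}$. The preprocessing time is $m+1$ times this bound. With probability at least $1-1/N$, all answers are correct.*

**Theorem 4.2.** *Let $\epsilon\in(0,1)$. Consider an initially empty simple undirected graph on at most $N$ vertices, with an oblivious sequence of at most $N$ operations. In amortized time $(\log N/\epsilon)^{O(1)}$ per operation, and with success probability at least $1-1/N$, we can*

1. *maintain $\lambda$ with $\rho(A)\le\lambda\le(1+\epsilon)\rho(A)$, and*
2. *estimate $(I-\beta A)^{-1}(s,t)$ within $\epsilon$ for any query $(s,t,\beta)$ with $\beta\ge0$ and $\beta\rho(A)\le1-\epsilon$.*

We keep only one feature of the random-walk reduction. If a walk ends at a vertex of larger centrality than its start, its weight is at most the probability of following it. Hence, when the vertices are ordered by centrality, *climbing walks have small total weight*. Such walks can be sampled directly by weight.

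We maintain an order with this property instead of the centralities. The order can be repaired locally. After $k$ insertions, we move their endpoints to the top, together with the vertices that send too much weight to them or receive too much from them. By (1), there are few such vertices. We then sample *shortcuts*, which are walks whose interior lies below both ends.

The repair cost does not multiply from one level to the next, because every level satisfies the same bound on climbing weight. The errors do not multiply either, because one martingale accounts for all levels.

The polynomial dependence on $\kappa$ and $1/\eta$ is conditionally necessary. Henzinger *et al.* [13] showed that the online matrix-vector (OMv) conjecture has the following consequence. For no constant $a>0$ can one preprocess a Boolean $k\times k$ matrix $B$ in polynomial time and then decide whether $x^\top By>0$, for $k$ online pairs of Boolean vectors, in total time $O(k^{3-a})$ with error probability at most $1/3$.

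**Proposition 4.3.** *Assume the OMv conjecture, and let $a>0$. No index with polynomial preprocessing has operation time $\kappa^{1/2-a}N^{o(1)}$ for $\eta=1/3$, or $\eta^{-1/2+a}N^{o(1)}$ for $\kappa=4$.*

*Proof.* Use edges $s\to u_i$ when $x_i=1$, $u_i\to v_j$ when $B_{ij}=1$, and $v_j\to t$ when $y_j=1$. With unit weights, $\sigma(s,t)=x^\top By$, and (1) holds with $\kappa=4k^2$.

With weights $k^{-1/2},k^{-1},k^{-1/2}$ on the three kinds of edges, $\sigma(s,t)=x^\top By/k^2$. Then (1) holds with $\kappa=4$, and we take $\eta=1/(3k^2)$.

In both cases, $O(k^2)$ operations process all $k$ pairs, in total time $k^{3-2a+o(1)}$. □

These graphs are acyclic, so a bound on $\rho(H)$ alone cannot replace (1).

## 5 REDUCTION TO LAYERED NETWORKS

We derive Theorem 4.1 from a statement about matrix powers.

**Theorem 5.1.** *Let $J\ge1$, and replace (1) by the promise*
$$\|H^\ell\|\le\kappa\qquad(0\le\ell\le J).\tag{2}$$
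*There is an index that, given $(s,t)$, estimates each of $H(s,t),\dots,H^J(s,t)$ within $\eta$. It has the guarantees of Theorem 4.1, with time bound $(\kappa J\log N/\eta)^{O(1)}$.*

*Proof of Theorem 4.1.* Since $H^\ell\le(I-H)^{-1}$, (1) implies (2). Moreover,
$$\sum_{\ell>J}H^\ell\le\frac1J\sum_{\ell\ge0}(\ell+1)H^\ell=\frac1J(I-H)^{-2}.$$
For $J=\lceil2\kappa^2/\eta\rceil$, each entry of this tail is at most $\eta/2$. Apply Theorem 5.1 with error $\eta/(2J)$. □

From now on, "poly" means $(\kappa J\log N/\eta)^{O(1)}$. Set
$$h=\lceil\log_2N\rceil,\quad L=h+2,\quad r=2h+3,\quad T=rJ+1,\quad\Gamma=4\kappa^2LT.$$

**Definition 5.2 (Network).** A *network* has $T$ layers of at most $N$ vertices each, and positively weighted arcs from each layer to the next. Let $\Pi(u,v)$ be the total weight of the paths from $u$ to $v$, where a trivial path has weight one. The network is *tame* if $\|\Pi\|\le\Gamma$ and every in-degree and out-degree, weighted or unweighted, is at most $\Gamma$.

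Deleting arcs preserves tameness.

A *batch* is a set of edges that were all present at some moment. Let $B$ be its weight matrix on the vertices it touches. Then $W=(B+B^\top)/(4\kappa)$ has norm at most $1/2$. The positive vector $x=\sum_{i=0}^hW^i\mathbf 1$ satisfies
$$Wx=x-\mathbf 1+W^{h+1}\mathbf 1\le x,$$
because $2^{-h-1}\sqrt N\le1$. For an edge $e$ from $u$ to $v$, define
$$\omega^+(e)=w(e)\frac{x(v)}{x(u)},\qquad\omega^-(e)=w(e)\frac{x(u)}{x(v)}.$$
This is the rescaling of [18], applied in both directions. At each vertex, $\omega^+$ sums to at most $4\kappa$ over the outgoing edges, and so does $\omega^-$ over the incoming edges.

Our networks contain *main vertices* $(v,\ell)$ for $v\in V$ and $0\le\ell\le J$. The *gadget* of a batch consists of the following for each $\ell<J$.

- For each $u$ with outgoing edges in the batch, take a tree whose leaves are these edges. All leaves have depth $h$, and each node has at most two children. The *mass* of a node is the sum of $\omega^+$ over its leaves. The arc from a parent to a child has weight $\sqrt{\text{mass(child)}/\text{mass(parent)}}$. An arc of weight $\sqrt{\text{mass(root)}}$ leads from $(u,\ell)$ to the root.
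- For each $v$, build the mirror image on its incoming edges, using $\omega^-$ and leading into $(v,\ell+1)$.
- Join the two leaves of each edge by a *middle arc* of weight one.

A gadget can be built in poly time per edge.

**Lemma 5.3.** *Suppose that at most $L$ disjoint batches cover the current edges. Take the union of their gadgets, and remove the middle arcs of deleted edges. This network is tame, and $\Pi((s,0),(t,\ell))=H^\ell(s,t)$.*

*Proof.* The route of an edge $e$ has $r$ arcs and weight $\sqrt{\omega^+(e)\omega^-(e)}=w(e)$. Thus the $r$ transition matrices between consecutive main layers, which we call a *block*, have product $H$.

The first matrix of a block has rows with disjoint supports and squared norms at most $4\kappa L$. The same holds for the columns of the last matrix. The other matrices have norm at most one, by the same disjointness.

Any product of consecutive transition matrices either lies strictly inside a block, or consists of a proper suffix of a block, a power $H^i$, and a proper prefix of a block. Its norm is therefore at most
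$$4\kappa L\,\|H^i\|\le4\kappa^2L,\tag{3}$$
where $i$ is the number of complete blocks. Summing over the $T$ possible path lengths gives $\|\Pi\|\le\Gamma$. Finally, in-degrees and out-degrees are at most $L$, and arc weights are at most $2\sqrt\kappa$. □

## 6 ALGORITHMS

We use the following parameters. All of them, and their reciprocals, are at most poly.
$$R=\lceil\log_2(NT)\rceil,\quad K=L(RT+1)+1,\quad\mu=\Gamma\sqrt{12T},\quad\Delta=(R+3)\mu,\quad\Lambda=K\Gamma\Delta,$$
$$\alpha=\frac1{4(R+3)},\quad\theta=\min\Big\{\frac{\alpha^2}{320},\frac{\eta^2}{20\Gamma^6}\Big\},\quad q=\frac{2\Gamma^2\Lambda}{\theta},\quad\zeta=\frac{\alpha}{40K\Delta}.$$

### 6.1 Stacks and shortcuts

An *entry path* for a vertex set $Y$ is a path whose last vertex is its only vertex in $Y$. Let $f_Y(v)$ be the total weight of the entry paths starting at $v$. Thus $f_Y=1$ on $Y$, and $f_Y\le\Pi\mathbf 1_Y$. Define $f_Y^*$ in the same way in the reversed network. We call $Y$ a *shield* if $f_Y\le\Delta$ and $f_Y^*\le\Delta$ everywhere.

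**Definition 6.1 (Stack).** A *stack* is a sequence of *stages* $(D_1,Y_1),\dots,(D_k,Y_k)$ with $k\le K$. The $D_j$ are tame networks on a common vertex set, and the $Y_j$ are vertex sets. With $D_0$ having no arcs and $Y_0=\emptyset$, we require:

- (S1) Every arc of $D_j$ that is not in $D_{j-1}$ has both ends in $Y_j$.
- (S2) $Y_{j-1}\setminus Y_j$ lies in a single layer.
- (S3) $Y_j$ is a shield in $D_j$ for every $j<k$.

The stack is *closed* if $Y_k$ is also a shield in $D_k$.

The *rank* of a vertex $v$ is the largest $j$ with $v\in Y_j$. Vertices in no $Y_j$ are isolated, and we ignore them. Paths are taken in $D_k$ unless stated otherwise. By (S2), the ranks below $k$ on a path are distinct. By (S1), a path whose ranks are all at most $j$ is also a path of $D_j$.

**Definition 6.2 (Shortcut).** A *shortcut* is a path with at least one arc whose interior vertices all have smaller rank than both ends. Its *level* is the larger rank of its ends. It is a *top* shortcut if its level is $k$.

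Let $S(u,v)$ be the total weight of the shortcuts from $u$ to $v$.

**Lemma 6.3.**

(a) *Two shortcuts contained in one path are nested or share no arc. A shortcut with at least two arcs splits into two shortcuts at its highest interior vertex, called its pivot.*

(b) *The shortcuts of level $j$ are exactly the top shortcuts of the stack formed by the first $j$ stages that are paths of $D_k$ and avoid $Y_{j+1}\cup\dots\cup Y_k$.*

(c) *For every $u$, the sums of $S(u,v)$ and of $S(v,u)$ over $v\notin Y_k$ are at most $\Lambda$. In a closed stack, this holds for the sums over all $v$.*

*Proof.* (a) If two shortcuts overlapped without being nested, each would have an end in the interior of the other. Each of these two vertices would then have smaller rank than the other. The pivot is unique because interior ranks are below $k$, and both halves satisfy the definition.

(b) On a path avoiding the later sets, the ranks are the same in both stacks. If such a path lies in $D_k$, it also lies in $D_j$.

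(c) Remove the first arc from a shortcut that starts at $u$ and ends at rank $j$. What remains is an entry path for $Y_j$ in $D_j$. If $Y_j$ is a shield, these shortcuts therefore weigh at most $\Gamma\Delta$ in total. Sum over $j$. The reverse direction is symmetric. □

### 6.2 Sampling shortcuts

For $z\ge1/q$, let $\operatorname{round}(z)=z$. For $0\le z<1/q$, let $\operatorname{round}(z)$ be $1/q$ with probability $qz$ and zero otherwise. Its mean is $z$, and its variance is at most $z/q$.

Using an independent coin for each shortcut $C$, define
$$X(C)=\begin{cases}\operatorname{round}(w(C))&\text{if }C\text{ is one arc},\\ \operatorname{round}(X(C')X(C''))&\text{if }C\text{ splits at its pivot into }C',C''.\end{cases}$$
By Lemma 6.3(a), the maximal shortcuts in a path $P$ partition its arcs. Let $X(P)$ be the product of their values.

A *copy* stores, for each stage $j$, the top shortcuts of the first $j$ stages that have $X>0$. We call these *records*. A record contains its whole path and its value, and it is indexed by both ends.

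A record is *valid* if its arcs are all in $D_k$ and it avoids the sets of all later stages. This can be checked in poly time, so we never modify a record. By Lemma 6.3(b), the valid records are exactly the current shortcuts with $X>0$. For a fixed stack, their values have the joint distribution just defined.

Algorithm 1 extends a copy by one stage.

> **Algorithm 1 (Extension).** Input: a copy for the first $k-1$ stages, and a stage $(D_k,Y)$.
>
> 1. Round every arc of $D_k$ with an end in $Y$, and store those with nonzero value.
> 2. Visit the vertices $p\notin Y$ that are ends of top records, in increasing order of rank.
> 3. At $p$, consider each pair of valid records $u\to p$ and $p\to v$ such that $u$ and $v$ outrank $p$ and at least one of them lies in $Y$. Round the product of their values. If the result is nonzero, store the concatenation.

**Lemma 6.4.** *For a fixed stack, Algorithm 1 produces all top records in expected time $(|Y|+1)\cdot\mathrm{poly}$. The expectation is over all coins of the copy.*

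*Proof.* A top shortcut with pivot $p$ has at least one top half. Its halves are single arcs or have lower pivots, so both are available when $p$ is visited. This proves correctness.

For $p\notin Y$, let $I_p$ and $O_p$ count the top records entering and leaving $p$. Let $I'_p$ and $O'_p$ count the older ones, valid or not. The work at $p$ is at most poly times
$$I_p+O_p+I_pO_p+I_pO'_p+I'_pO_p.$$

Each record has value at least $1/q$. Also $\mathrm E X(C)=w(C)$ by induction, since the two halves of $C$ use disjoint coins. Lemma 6.3(c) then bounds $\mathrm EI'_p$ and $\mathrm EO'_p$ by $qK\Lambda$. It also bounds $\sum_p\mathrm EI_p$ and $\sum_p\mathrm EO_p$ by $q\Lambda|Y|$.

Counts entering and leaving $p$ are independent, because their coins lie on opposite sides of the layer of $p$. Finally, distinct pairs of top shortcuts meeting at a pivot form distinct paths from $Y$ to $Y$. Hence
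$$\sum_p\mathrm E[I_pO_p]\le q^2\,\mathbf 1_Y^\top\Pi\mathbf 1_Y\le q^2\Gamma|Y|.\qquad\square$$

Next we estimate $f_Y$ for the top set $Y$. Let $\Phi(v)$ be the sum of $X(P)$ over the entry paths for $Y$ starting at $v$. Cutting at the first vertex that outranks $v$ gives
$$\Phi(v)=\sum_{\substack{\text{shortcuts }C:\,v\to u\\ \operatorname{rank}(u)>\operatorname{rank}(v)}}X(C)\,\Phi(u)\qquad(v\notin Y).\tag{4}$$
Too many vertices may have $\Phi>0$, so we discard small values.

> **Algorithm 2 (Entry weights).** Input: a copy for the whole stack.
>
> 1. Set $\hat\Phi=1$ on $Y$.
> 2. In decreasing order of rank, compute $\hat\Phi(v)$ by (4) with $\hat\Phi$ in place of $\Phi$. Replace any result below $\zeta$ by zero.

To implement Step 2, each vertex with a nonzero value passes it backward along its valid incoming records. Untouched vertices have value zero.

A *trial* with bound $M\ge1$ runs Algorithms 1 and 2 on several independent copies, takes the median at each vertex, and discards the new records. It is *accurate* if every median is within $\alpha M$ of $f_Y$. Section 7 shows that this holds with high probability whenever $f_Y\le M$. Trials for $f_Y^*$ are symmetric.

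### 6.3 Finding shields

Suppose that $(D,Z)$ can be placed on a closed stack without violating (S1) or (S2). Then so can $(D,Y)$ for every $Y\supseteq Z$. Algorithm 3 enlarges $Z$ to a shield.

> **Algorithm 3 (Shield).** Start with $Y=Z$. For $i=1,\dots,R+2$, perform the following *pass*, using $f_Y$ if $i$ is odd and $f_Y^*$ if $i$ is even.
>
> For $j=R,R-1,\dots,1$:
>
> 1. Run a trial for $(D,Y)$ with bound $M=2^j(i+1)\mu$.
> 2. Add to $Y$ every vertex whose estimate exceeds $(1/2-\alpha)M$.

**Lemma 6.5.** *As long as the earlier trials are accurate, the function estimated by each trial is at most its bound $M$. If all trials are accurate, the final set is a shield of size at most $(1+\frac1{4T})|Z|$.*

*Proof.* Let $Y'\supseteq Y$. Splitting paths at their first vertex in $Y'$ gives
$$f_{Y'}\le f_Y\quad\text{if }f_Y\ge1\text{ on }Y'.\tag{5}$$
Classifying the entry paths for $Y'$ by their last vertex gives
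$$f_{Y'}\le f_Y+\Pi\mathbf 1_{Y'\setminus Y}.\tag{6}$$

Consider pass $i$, and suppose by symmetry that it uses $f_Y$. Initially $f_Y\le\Gamma\sqrt{NT}\le M$. An accurate trial adds every vertex with $f_Y>M/2$. Every vertex it adds has
$$f_Y>(1/2-2\alpha)M\ge(1-4\alpha)(i+1)\mu\ge i\mu\ge1.$$
By (5), $f_Y$ does not increase, and afterward it is at most $M/2$. This proves the first claim. It also shows that the pass ends with $f_Y\le(i+1)\mu$, and that each added vertex had $f_Y>i\mu$ when the pass began.

Let $Z_i$ be the set added in pass $i$, and put $\chi=\Gamma^2/\mu^2=1/(12T)$. For any set $U$, at most $\chi|U|$ entries of $\Pi\mathbf 1_U$ or of $\Pi^\top\mathbf 1_U$ exceed $\mu$. Hence $|Z_1|\le\chi|Z|$. With threshold $2\mu$, we similarly get $|Z_2|\le\chi(|Z|+|Z_1|)/4\le\chi|Z|$.

For $i\ge3$, the function used in pass $i$ was at most $(i-1)\mu$ after pass $i-2$. By (6), the set $Z_{i-1}$ contributes more than $\mu$ at each vertex of $Z_i$. Thus $|Z_i|\le\chi|Z_{i-1}|$.

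In total, at most $3\chi|Z|$ vertices are added, and $Z_{R+2}$ is empty. The bounds from the last two passes therefore both hold at the end, and both are at most $\Delta$. □

### 6.4 Updates and queries

*Adding a batch.* Divide the layers into groups of $\lceil\sqrt T\rceil$ consecutive layers, the last possibly smaller. The *zigzag order* lists the groups in increasing order and the layers of each group in decreasing order. It has no monotone subsequence longer than $\lceil\sqrt T\rceil$. This property is needed only in Section 8.

> **Algorithm 4 (Batch).** Input: a closed stack whose top set is empty, and a new tame network $D$. Let $Z$ be the set of ends of the new arcs.
>
> 1. Let $Y$ be the output of Algorithm 3 on $Z$, and push $(D,Y)$.
> 2. Repeat the following *phase* $R$ times. Mark all vertices of $Y$. Then, for each layer in zigzag order:
>    - remove the marked vertices of that layer from $Y$, and unmark them;
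>    - enlarge $Y$ by Algorithm 3, and push $(D,Y)$.

Pushing a stage means extending every copy by Algorithm 1.

**Lemma 6.6.** *If all trials are accurate, Algorithm 4 adds $RT+1$ stages and produces a closed stack whose top set is empty. Every set it uses has size at most $2|Z|$.*

*Proof.* Conditions (S1) and (S2) hold by construction, and Lemma 6.5 supplies the shields. A phase starting with $y$ vertices adds at most $((1+\frac1{4T})^T-1)y\le0.3y$ vertices. Only added vertices remain when it ends. Thus no set exceeds $1.3\cdot1.25|Z|$, and the last set is empty because $0.3^RNT<1$. □

*Schedule.* Number the updates $1,2,\dots$, and record when each edge is inserted and deleted. We build a tree of stacks. The root has time zero and is obtained by applying Algorithm 4 to the empty stack and the initial edges.

For each $i\ge0$ and each positive multiple $\tau$ of $2^i$, there is a node $(i,\tau)$ with time $\tau$. Let
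$$\tau'=\big(\lfloor\tau/2^{i+1}\rfloor-1\big)2^{i+1}.$$
The parent of $(i,\tau)$ is $(i+1,\tau')$ if $\tau'>0$, and the root otherwise.

The batch of a node consists of the edges inserted after its parent's time and present at its own time. For $(i,\tau)$, there are at most $3\cdot2^i$ of them. The at most $L$ batches on the path from the root are disjoint and cover the graph at time $\tau$, so Lemma 5.3 gives a tame network. The node applies Algorithm 4 to this network and its parent's stack, and stores only the new stages.

We spread the construction of $(i,\tau)$ over updates $\tau,\dots,\tau+2^i-1$. Its parent is complete before update $\tau$. At most $h+1$ nodes are under construction at once, and $(0,\tau)$ is complete at the end of update $\tau$.

*Queries.* To estimate $H^\ell(s,t)$, take the stack of the latest node $(0,\tau)$, or of the root if there has been no update. Temporarily add a stage with the current network and $Y=\{(s,0),(t,\ell)\}$. This stack is closed, since $f_Y,f_Y^*\le2\Gamma\le\Delta$.

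Every path between the two vertices is now a top shortcut. Each copy reports the total value of its records between them in the new stage, and we return the median.

*Independent copies.* The sets $Y_j$ depend on random choices, whereas our estimates are analyzed for a fixed stack. We separate the two as follows. Label a trial $(j,i)$ if it is the $i$-th trial made to determine stage $j$ of a stack. There are at most $KR(R+2)$ labels. Each label has its own group of $O(\log(NK))$ copies, and a trial consults only its own group. One further group answers queries.

*Time limits.* We stop a call of Algorithm 1 or 2 after $10(K+1)$ times its expected time bound (Lemmas 6.4 and 7.4). The affected copy then reports zero on that stack and its extensions. If a set in Algorithm 4 exceeds $2|Z|$, the index gives up. Each node $(i,\tau)$ thus takes time $2^i\cdot\mathrm{poly}$ in the worst case.

## 7 ERROR ANALYSIS

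In Lemmas 7.1–7.4, the stack is fixed and time limits are ignored. Let $F(u,v)$ be the sum of $X(P)$ over all paths from $u$ to $v$. For nonnegative vectors $a$ and $b$, define
$$\bar a(u)=\mathrm E\big[(a^\top F)(u)^2\big],\qquad\bar b(v)=\mathrm E\big[(Fb)(v)^2\big].$$
The following lemma accounts for the rounding errors of all stages at once.

**Lemma 7.1.** *Suppose that $0\le g(P)\le a(u)b(v)$ for every path $P$ from $u$ to $v$. Then $\Psi=\sum_Pg(P)X(P)$ satisfies*
$$\mathrm E\Psi=\sum_Pg(P)w(P),\qquad\operatorname{Var}\Psi\le\frac1q\,\bar a^\top S\,\bar b.$$

*Proof.* List the shortcuts as $C_1,C_2,\dots$ in nondecreasing order of length. Let $z_i$ be the number that is rounded to obtain $X(C_i)$. Put $\xi_i=X(C_i)/z_i$, or $\xi_i=1$ if $z_i=0$, and define
$$X_i(P)=w(P)\prod_{j\le i:\;C_j\subseteq P}\xi_j.$$
This is a martingale in $i$. It starts at $w(P)$ and, by Lemma 6.3(a), ends at $X(P)$. Define $F_i$ and $\Psi_i$ from $X_i$. The formula for the mean follows.

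Suppose that $C_i$ runs from $u$ to $v$, and consider a path $P=P'C_iP''$. No earlier shortcut contains $C_i$. By Lemma 6.3(a), every earlier shortcut in $P$ therefore lies within $P'$, $C_i$, or $P''$. Thus $X_{i-1}(P)=X_{i-1}(P')\,z_i\,X_{i-1}(P'')$, and
$$|\Psi_i-\Psi_{i-1}|\le(a^\top F_{i-1})(u)\cdot|X(C_i)-z_i|\cdot(F_{i-1}b)(v).$$
Consequently,
$$\mathrm E(\Psi_i-\Psi_{i-1})^2\le\frac1q\,\mathrm E\big[(a^\top F_{i-1})(u)^2\cdot z_i\cdot(F_{i-1}b)(v)^2\big].$$

The three factors use coins before the layer of $u$, between the layers of $u$ and $v$, and after the layer of $v$, respectively. They are therefore independent. We have $\mathrm Ez_i=w(C_i)$, and the second moments of a martingale are nondecreasing. The right-hand side is thus at most $\bar a(u)w(C_i)\bar b(v)/q$. Martingale increments are orthogonal, so summing over $i$ proves the claim. □

Let $Q(u,v)=\mathrm E[F(u,v)^2]$. A subscript $U$ denotes a principal submatrix.

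**Lemma 7.2.** *Suppose that either the stack is closed and $U$ contains all vertices, or no arc leaves $Y_k$ and $U$ is the complement of $Y_k$. Then all row and column sums of $Q_U$ are at most $2\Gamma^2$.*

*Proof.* In both cases, paths between vertices of $U$ stay in $U$, and $S_U$ has row and column sums at most $\Lambda$. Let $Q^{(d)}$ keep only the entries of $Q_U$ whose vertices are at most $d$ layers apart. Then $Q^{(0)}=I$. Every shortcut has at least one arc, so Lemma 7.1 with coordinate vectors gives
$$Q^{(d)}\le(\Pi\circ\Pi)_U+\frac1q\,Q^{(d-1)}S_UQ^{(d-1)}.$$
The row and column sums of $\Pi\circ\Pi$ are at most $\Gamma^2$. By induction, those of $Q^{(d)}$ are at most $\Gamma^2+4\Gamma^4\Lambda/q=(1+2\theta)\Gamma^2\le2\Gamma^2$. □

**Lemma 7.3.** *In Lemma 7.1, if the stack is closed and $a,b$ are unit vectors, then $\operatorname{Var}\Psi\le2\Gamma^2\theta$.*

*Proof.* Applying Lemma 7.1 to $(a^\top F)(v)$ gives
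$$\bar a(v)\le(a^\top\Pi)(v)^2+\frac1q(\bar a^\top SQ)(v).$$
Summing over $v$ yields $\|\bar a\|_1\le\Gamma^2+\theta\|\bar a\|_1$, so $\|\bar a\|_1\le2\Gamma^2$. Likewise $\|\bar b\|_1\le2\Gamma^2$. Every entry of $S$ is at most $\Lambda$, so the variance is at most $4\Gamma^4\Lambda/q=2\Gamma^2\theta$. □

A trial uses a top set that is not yet a shield, so it needs a separate bound.

**Lemma 7.4.** *Algorithm 2 takes expected time $(|Y|+1)\cdot\mathrm{poly}$. If $M\ge1$ and $f_Y\le M$, then for every $v$,*
$$\Pr\big[|\hat\Phi(v)-f_Y(v)|>\alpha M\big]\le1/10.$$

*Proof.* For the analysis, delete the arcs leaving $Y$ from $D_k$. This changes no entry path and no value of one. With $b=\mathbf 1_Y$, we now have $\Phi=Fb$ and $\mathrm E\Phi=f_Y$.

Let $U$ be the complement of $Y$, and restrict all vectors to $U$. Put $z(u)=\sum_{y\in Y}S(u,y)$. Then $z\le f_Y\le M$, and $\|z\|_1\le\Lambda|Y|$ by Lemma 6.3(c). Lemma 7.1 gives
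$$\bar b-f_Y\circ f_Y\le\frac1q\,Q_U(S_U\bar b+z).\tag{7}$$
Using Lemma 7.2 and $\|f_Y\|^2\le\Gamma^2|Y|$, we obtain
$$\|\bar b\|_\infty\le M^2+\theta\|\bar b\|_\infty+\theta M,\qquad\|\bar b\|_1\le\Gamma^2|Y|+\theta\|\bar b\|_1+\theta|Y|.$$
Hence $\|\bar b\|_\infty\le3M^2$ and $\|\bar b\|_1\le3\Gamma^2|Y|$. By (7), $\operatorname{Var}\Phi(v)\le4\theta M^2$. Chebyshev's inequality shows that $|\Phi(v)-f_Y(v)|>\alpha M/2$ with probability at most $16\theta/\alpha^2\le1/20$.

Algorithm 2 discards less than $\zeta$ at each vertex. Unrolling (4) gives
$$0\le\Phi(v)-\hat\Phi(v)\le\zeta\sum_PX(P),$$
where $P$ ranges over the paths from $v$ that avoid $Y$ and end at their highest vertex. Those ending at rank $j<k$ are entry paths for the shield $Y_j$ in $D_j$. The sum therefore has mean at most $K\Delta$. By Markov's inequality, the loss exceeds $\alpha/2$ with probability at most $1/20$. This proves the error bound.

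For the time, a vertex $v\in U$ is retained with probability at most $\Pr[\Phi(v)\ge\zeta]\le\bar b(v)/\zeta^2$. The value $\Phi(v)$ is independent of the older records entering $v$, whose expected number is at most $qK\Lambda$. Summing over $v$ gives $|Y|\cdot\mathrm{poly}$. The top records entering $Y$ from $U$ number at most $q\Lambda|Y|$ in expectation. □

*Proof of Theorem 5.1.* The time bounds follow from the schedule and the time limits.

Order the trial labels lexicographically. The stack presented to a trial is determined by the update sequence and by the outcomes of trials with smaller labels. By induction, it is a function of the coins of the groups with smaller labels. Condition on these coins. The stack is then fixed, and the copies in the trial's own group are independent.

Suppose that the earlier trials used to build this stack were accurate. By Lemmas 6.5 and 6.6, it satisfies Definition 6.1, and the trial's bound $M$ is valid. Each copy hits a time limit with probability at most $1/10$, by Markov's inequality over at most $K+1$ calls. By Lemma 7.4, it is therefore accurate at a given vertex with probability at least $4/5$.

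The same conditioning applies to the query group, which influences no stack. By Lemmas 7.1 and 5.3, each query estimate is unbiased before time limits are imposed. By Lemma 7.3, its variance is at most $2\Gamma^2\theta\le\eta^2/10$. It is therefore also correct with probability at least $4/5$.

There are $(NK)^{O(1)}$ estimates in total. A Chernoff bound for the medians and a union bound complete the proof. □

## 8 MAINTAINING THE SPECTRAL RADIUS

We now prove Theorem 4.2. We run the index for each guess $\lambda$ of the spectral radius, with edge weights divided by $\lambda$. A guess that is about to become too small reveals itself through a long record. We then postpone its insertions.

By increasing $N$, we may assume that $N$ exceeds $1/\epsilon$ and a suitable constant. Put $\gamma=\epsilon/8$ and $\ell_0=\lceil c_1\gamma^{-1}\log N\rceil$. We use the index with
$$\kappa=3,\qquad J=\lceil c_2\epsilon^{-2}\log^7N\rceil\le N^3,\qquad\eta=\epsilon/(2J),$$
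and with size bound $N'=2N^4$ in place of $N$.

Then $r,L,R=O(\log N)$, and $T,K,\Gamma,q$ are at most $N^{O(1)}$ with absolute exponents. We can therefore choose the constant $c_1$, and then the constant $c_2$, so that
$$KqN'T\Gamma(1-\gamma)^{\ell_0}\le\frac1{10},\qquad\frac{rJ}{2LR\lceil\sqrt T\rceil}\ge r(\ell_0+2).\tag{8}$$

Call a path *long* if it has at least $r(\ell_0+2)$ arcs. A copy *signals* if its current stack contains a long record none of whose arcs has been deleted.

**Lemma 8.1.** *Fix a stack produced by Algorithm 4 with accurate trials, possibly followed by edge deletions. Suppose that the current matrix $H$ is symmetric. If $\|H\|\le1-\gamma$, a copy signals with probability at most $1/10$. If $\|H\|>1$, it signals with probability at least $9/10$.*

*Proof.* A long path contains at least $\ell_0$ complete blocks. If $\|H\|\le1-\gamma$, then by (3) the long paths weigh at most $N'T\Gamma(1-\gamma)^{\ell_0}$ in total. At each stage, a path $P$ is recorded with probability at most $qw(P)$. The first claim follows from (8).

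For the second claim, add a stage with the current network and an empty set. The stack remains closed. Consider a path from the first layer to the last. Cut it at every vertex that outranks all earlier vertices, and at every vertex that outranks all later vertices. The resulting pieces are shortcuts.

Assign each vertex to the phase in which it was last removed from $Y$. There are at most $LR$ phases, and within a phase, ranks follow the zigzag order of the layers. The cut vertices of one kind from one phase thus form a monotone subsequence of that order. Hence there are at most $2LR\lceil\sqrt T\rceil$ pieces, and by (8) one of them is long.

Let $S_{\mathrm{long}}$ be the weight matrix of the long shortcuts. We have shown that $H^J$ is dominated by a submatrix of $\Pi S_{\mathrm{long}}\Pi$. Since $\|H^J\|=\|H\|^J>1$, we have $\|S_{\mathrm{long}}\|>\Gamma^{-2}$. Choose nonnegative unit vectors $a,b$ with $a^\top S_{\mathrm{long}}b>\Gamma^{-2}$.

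Apply Lemma 7.3 with $g(P)=a(u)b(v)$ for long shortcuts from $u$ to $v$, and $g=0$ otherwise. Chebyshev's inequality gives $\Pr[\Psi=0]\le2\Gamma^6\theta\le1/10$. If $\Psi>0$, the copy signals. □

The *alarm* is on when a majority of the copies in the query group signal.

*Proof of Theorem 4.2.* Use the guesses $\lambda_i=(1+\gamma)^i$, from $1$ up to the first value above $2N$.

For each guess $\lambda$, split every inserted edge into $J$ *pieces*. A piece is a pair of opposite edges of weight $1/(J\lambda)$. Pieces enter a first-in first-out queue, while deletions take effect immediately. After each update, we feed pieces from the queue to the index for as long as the alarm is off. A piece that has already been deleted is fed as an empty update.

The schedule of Section 6.4 now counts fed pieces. We build each node as soon as its last piece is fed, using all deletions made so far.

*Running time.* Each piece is fed once per guess. Each node keeps, for each copy, a count of its long records with no deleted arc. Each piece keeps a list of the long records that use one of its middle arcs. A deletion updates the counts through these lists, and each list entry is processed at most once. Checking the alarm takes poly time. The amortized cost is therefore $(\log N/\epsilon)^{O(1)}$.

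*Dependence on the alarm.* The feeding times depend on random choices, so the index no longer receives an oblivious sequence. Fix in advance a separate random tape for every call of Algorithm 1, identified by its guess, its copy, and its position within a node or query.

The order of the pieces is fixed by the input. Hence the stack and the current network are determined by the tapes and by a tuple consisting of:

- the number of pieces fed;
- the input times at which the at most $L$ nodes of the stack were built;
- the current input time.

There are $N^{O(L)}$ such tuples. Call one *admissible* if its times are nondecreasing and the matrices at its construction times satisfy (2). This property does not depend on the tapes.

Section 7 and Lemma 8.1 apply to each fixed admissible tuple. We enlarge every group to $O(\log^2N)$ copies and take a union bound. With probability at least $1-1/N$, all trials, alarms, and answers are then correct for all guesses and all admissible tuples.

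*Correctness.* Assume this event. Inductively, a piece is fed only when $\|H\|\le1$, and it raises the norm by at most $1/J$. Since $(1+1/J)^J<3$, the actual tuple is always admissible.

Let $\lambda_i$ be the smallest guess whose alarm is off after feeding. It exists because the largest guess never raises its alarm. Its queue is empty, so $\rho(A)\le\lambda_i$.

If $i>0$, the previous guess has its alarm on. Its matrix is dominated by $A/\lambda_{i-1}$, so $\rho(A)>(1-\gamma)\lambda_{i-1}$. This gives $\lambda_i\le(1+\epsilon/2)\rho(A)$. If $i=0$, the same bound holds unless the graph is empty, a case we handle directly.

Finally, a Katz query has $\beta\lambda_i\le1-\epsilon/2$. With $H=A/\lambda_i$,
$$(I-\beta A)^{-1}(s,t)=\sum_{\ell\ge0}(\beta\lambda_i)^\ell H^\ell(s,t).$$
The terms beyond $J$ sum to at most $(2/\epsilon)(1-\epsilon/2)^J\le\epsilon/2$. The index estimates the remaining terms with total error at most $J\eta=\epsilon/2$. □

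## 9 CONCLUSION

We showed that every walk-based similarity of polylogarithmic norm can be estimated in a fully dynamic graph in polylogarithmic worst-case time per operation. The index replaces the centralities of the random-walk reduction by a vertex order that can be repaired locally. It also maintains the spectral radius of an undirected graph.

The exponents in our bounds are large, and we have not evaluated the method experimentally. Finding the optimal exponents and handling adaptively chosen updates remain open.

## REFERENCES

[1] D. Adil and T. Saranurak. 2025. Decremental (1+ε)-Approximate Maximum Eigenvector: Dynamic Power Method. In *ICALP*.

[2] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. 2019. Perron-Frobenius Theory in Nearly Linear Time: Positive Eigenvectors, M-matrices, Graph Kernels, and Other Applications. In *SODA*.

[3] A. Andoni, R. Krauthgamer, and Y. Pogrow. 2019. On Solving Linear Systems in Sublinear Time. In *ITCS*.

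[4] S. Arora, E. Hazan, and S. Kale. 2006. A Fast Random Sampling Algorithm for Sparsifying Matrices. In *RANDOM*.

[5] J. L. Bentley and J. B. Saxe. 1980. Decomposable Searching Problems I: Static-to-Dynamic Transformation. *Journal of Algorithms* 1, 4.

[6] F. Bonchi, P. Esfandiar, D. F. Gleich, C. Greif, and L. V. S. Lakshmanan. 2012. Fast Matrix Computations for Pairwise and Columnwise Commute Times and Katz Scores. *Internet Mathematics* 8.

[7] J. van den Brand, D. Nanongkai, and T. Saranurak. 2019. Dynamic Matrix Inverse: Improved Algorithms and Matching Conditional Lower Bounds. In *FOCS*.

[8] D. Durfee, Y. Gao, G. Goranci, and R. Peng. 2019. Fully Dynamic Spectral Vertex Sparsifiers and Applications. In *STOC*.

[9] R. Geisberger, P. Sanders, D. Schultes, and D. Delling. 2008. Contraction Hierarchies: Faster and Simpler Hierarchical Routing in Road Networks. In *WEA*.

[10] A. Gilyén, M. B. Hastings, and U. Vazirani. 2021. (Sub)Exponential Advantage of Adiabatic Quantum Computation with No Sign Problem. In *STOC*.

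[11] A. van der Grinten, E. Bergamini, O. Green, D. A. Bader, and H. Meyerhenke. 2018. Scalable Katz Ranking Computation in Large Static and Dynamic Graphs. In *ESA*.

[12] Y. Hamoudi, Y. Le Borgne, and S. Teganahally Sridhara. 2026. Dequantization Barriers for Guided Stoquastic Hamiltonians. arXiv:2602.23183.

[13] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. 2015. Unifying and Strengthening Hardness for Dynamic Problems via the Online Matrix-Vector Multiplication Conjecture. In *STOC*.

[14] B. M. Kapron, V. King, and B. Mountjoy. 2013. Dynamic Graph Connectivity in Polylogarithmic Worst Case Time. In *SODA*.

[15] L. Katz. 1953. A New Status Index Derived from Sociometric Analysis. *Psychometrika* 18, 1.

[16] T. C. Kwok, Z. Wei, and M. Yang. 2025. On Solving Asymmetric Diagonally Dominant Linear Systems in Sublinear Time. arXiv:2509.13891.

[17] R. Kyng and S. Sachdeva. 2016. Approximate Gaussian Elimination for Laplacians: Fast, Sparse, and Simple. In *FOCS*.

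[18] S. Murai and Y. Yoshida. 2019. Estimating Walk-Based Similarities Using Random Walk. In *WWW*.

[19] M. H. Overmars and J. van Leeuwen. 1981. Worst-Case Optimal Insertion and Deletion Methods for Decomposable Searching Problems. *Information Processing Letters* 12, 4.

[20] R. Peng, S. Sachdeva, J. Yang, and Y. Zhao. 2026. Fully Dynamic Random-Walk Quantities on Undirected Expanders and κ-Uniform Directed Graphs. arXiv:2610.17712.

[21] S. Sawlani and J. Wang. 2020. Near-Optimal Fully Dynamic Densest Subgraph. In *STOC*.
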